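# Normal Form and Complete Relations of Polygamma Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact cumulants of entanglement entropy are computed through finite polygamma sums with no known closed form. These sums, called anomalies, have been cancelled by summation identities found one at a time. We determine all relations among such sums, for any number of summation indices and integer parameters. The sums considered have rational polyhedral ranges, and their summands are built from polynomials, exponentials, and reciprocals and polygamma functions of affine forms with rational slopes. The main result is that every identity between them follows from three rules: splitting the range, splitting the summand, and changing indices affinely. The key is a unique normal form, valid for large parameters in each direction, in which the sums form a polynomial ring with explicit generators. In two integer parameters, the eighteen types of anomalies in the Bures-Hall skewness calculation are expressed through eight algebraically independent sums. The theory applies to entropy cumulants of every order over the unconstrained Bures-Hall ensemble.

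## 1 Introduction

We study the finite sums behind exact formulas for the cumulants of entanglement entropy. For the Bures-Hall ensemble with subsystem dimensions $m\le n$, the reduced state $\rho$ has eigenvalues $\tau_i/\sum_j\tau_j$. Here $\tau\in(0,\infty)^m$ follows the unconstrained ensemble, with density proportional to

$$
\prod_{i<j}\frac{(\tau_i-\tau_j)^2}{\tau_i+\tau_j}\prod_{i=1}^m\tau_i^{\alpha}e^{-\tau_i},\qquad \alpha=n-m-\tfrac12 . \tag{1}
$$

The cumulants of the von Neumann entropy $-\operatorname{tr}\rho\ln\rho$ follow by an explicit conversion from those of $T=\sum_i\tau_i\ln\tau_i$. The mean and variance were established in [2, 3], and the third cumulant by Wei, Huang and Wei [1].

Such calculations pass through sums like

$$
\sum_{k=1}^m\frac{\psi_0(k+b)}{k},\qquad \sum_{k=1}^m\frac{\psi_0(k)\,\psi_0(a+1-k)}{m+1-k},
$$

where $\psi_j=(\ln\Gamma)^{(j+1)}$. These *anomalies* resist simplification, yet disappear from the final answers. Eighteen types occur in [1], and the fourth cumulant over the Hilbert-Schmidt ensemble required 104 summation identities [4, 5]. Recursions that bypass the anomalies are known for all Hilbert-Schmidt cumulants [5] and for Bures-Hall averages [6, 7], but they do not describe the sums themselves.

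It is observed in [1] that systematic cancellation requires a complete knowledge of the relations among anomalies. This raises three questions. Do anomalies really have no closed form? When is a list of identities complete? Does the re-summation technique of [8] always succeed? We answer these questions for arbitrarily many indices and parameters.

The closest earlier results concern a single parameter. Anzai and Sumino [10] reduced multiple sums with linear denominators and one external index to the $Z$-sums of [9]. Lemma 1 below uses their idea of a shift that leaves all denominators invariant. Ablinger and Schneider [12], building on Karr's theory [11], proved algebraic independence for harmonic and cyclotomic sums; see also [13]. Anomalies depend on several integer parameters, which enter both the limits and the summands, and their reductions depend on the direction in which the parameters grow. Our basis is modelled on Brown's fibration basis for multiple polylogarithms [14].

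The completeness theorem is a counterpart, for finite sums, of the Kontsevich-Zagier conjecture on integrals [15] and of its functional version due to Ayoub [16]. For summands equal to $1$, a bijective statement of this kind was proved by Cluckers and Halupczok [17].

The scope has two limits. Summands with general hypergeometric weights, such as binomial coefficients, are not covered. Also, we give a criterion for cancellation in each cumulant, but we do not prove that cancellation takes place at every order.

Section 2 states the main results and their consequences for anomalies. Section 3 proves the main results, and the appendices prove the applications.

## 2 Main Results and Consequences for Simplification

### 2.1 Completeness of summation rules and normal form

Let $G$ be either the group of all roots of unity or $\mathbb C^\times$. The first choice suffices for polygamma functions.

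An *affine form* is a linear form with rational coefficients plus a complex constant. An *elementary function* of integer variables $y$ is a finite sum of terms

$$
\frac{z^y\,p(y)}{L_1(y)\cdots L_e(y)},
$$

where $z^y=\prod z_i^{y_i}$ with $z_i\in G$, $p$ is a complex polynomial, and the $L_i$ are nonzero affine forms. A *cell* is a set of integer points defined by finitely many linear inequalities and congruences with integer coefficients. The complement of a cell is a finite disjoint union of cells.

A *nested sum* with indices $k\in\mathbb Z^d$, $d\geq0$, and parameters $x\in\mathbb Z^r$ is

$$
[P,R](x)=\sum_{k:\,(k,x)\in P}R(k,x). \tag{2}
$$

Here $P$ is a cell with finitely many points over each $x$, and $R$ is an elementary function whose denominators do not vanish on $P$. Polygamma factors with positive affine arguments are brought into this form, one residue class at a time, by

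$$
\psi_s(c+j)=\psi_s(c)+(-1)^s s!\sum_{i=0}^{j-1}\frac1{(c+i)^{s+1}}. \tag{3}
$$

Each such factor uses one more index.

Consider the following rules.

* **(R1) Splitting the range.** $[P,R]=\sum_i[P_i,R]$ if $P$ is the disjoint union of finitely many cells $P_i$.
* **(R2) Splitting the summand.** $[P,R]=[P,R']+[P,R'']$ if $R=R'+R''$ on $P$.
* **(R3) Changing indices.** $[P,R]=[P',R']$ if a rational affine map $\theta(k,x)=(k',x)$ sends $P$ bijectively onto $P'$ and $R=R'\circ\theta$ on $P$. The numbers of indices may differ.

Rule (R2) includes partial fractions. Induction on a parameter is not among the rules. Let $\mathcal P_r$ be the abelian group generated by the symbols $[P,R]$ subject to (R1)–(R3).

**Theorem 1 (Completeness).** *If an integer combination of nested sums vanishes for all $x\in\mathbb Z^r$, then it is zero in $\mathcal P_r$. Thus every identity between nested sums follows from finitely many applications of (R1)–(R3).*

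An identity valid on a cell, such as $1\le m\le n$, is covered by intersecting all ranges with that cell.

To describe the normal form, fix a total order $\succ$ on the rational linear forms in $x$, compatible with addition. For example, a vector $\xi\in\mathbb R^r$ with $\mathbb Q$-independent coordinates defines an order in which $\ell\succ0$ means $\ell(\xi)>0$. After changing signs of coordinates, we assume that all $x_i\succ0$.

A *sector* is a set

$$
\{x\in\mathbb Z^r:\ \ell_1(x)\ge N,\dots,\ell_e(x)\ge N\},\qquad \ell_i\succ0.
$$

Two functions have the same *germ* if they agree on a sector. We use the following notation:

* $\mathcal O$ is the ring of germs of elementary functions.
* $\mathcal N^d$ is the $\mathcal O$-module spanned by germs of nested sums with at most $d$ indices, and $\mathcal N=\bigcup_d\mathcal N^d$.
* $\mathcal C$, the ring of *closed forms*, is the ring generated by $\mathcal N^1$.

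A *letter of level* $i$ is a function

$$
\omega=\frac{z^{x_i}}{(x_i+\lambda)^s},\qquad z\in G,\quad s\ge1,
$$

where $\lambda$ is an affine form in $x_{i+1},\dots,x_r$, possibly zero, with $0\le\operatorname{Re}\lambda(0)<1$. For a word $w=\omega_1\cdots\omega_e$ in letters of level $i$, put

$$
Z_w=\sum_{x_i>k_1>\dots>k_e\ge1}\ \prod_{j=1}^e\omega_j\big|_{x_i=k_j},\qquad Z_\emptyset=1, \tag{4}
$$

omitting terms with a zero denominator. After splitting the range, (4) is a finite sum of sums (2).

Order the letters of each level arbitrarily. A nonempty word is *Lyndon* if it is lexicographically smaller than each of its nonempty proper suffixes.

**Theorem 2 (Normal form).** *The following hold for every order $\succ$.*

1. *The products $Z_{w_1}\cdots Z_{w_r}$, with $w_i$ of level $i$ and total length at most $d$, form a basis of $\mathcal N^d$ over $\mathcal O$.*
2. *$\mathcal N$ is the polynomial ring over $\mathcal O$ in the sums $Z_w$, where $w$ runs over the Lyndon words of all levels.*
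3. *$\mathcal C$ is the subring generated by the one-letter words. Hence a germ has a closed form if and only if no longer Lyndon word occurs in its polynomial.*

We call this polynomial the *normal form*. The reduction to it is explicit, so it can be computed when the data are algebraic numbers and the order is computable. Part 1 also gives the least number of indices with which a germ can be written.

When $G$ is the group of roots of unity, "closed form" has its usual meaning. Split a one-letter sum by residue classes and at the pole of its summand, and apply (3). This shows that $\mathcal C$ is generated over $\mathcal O$ by the functions $\psi_j(\ell(x)+c)$ with $\ell\succ0$.

One consequence is that a formula correct to all orders of the large-dimension expansion is exact for large dimensions.

**Corollary 1.** *Let $G$ be the group of roots of unity, and let the order be defined by a vector $\xi$. Suppose $F\in\mathcal N$ satisfies $F(x)=O(|x|^{-j})$ for every $j$ in an open cone containing $\xi$. Then $F$ vanishes on a sector.*

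Re-summation produces triangular recurrences in the parameters. The next result shows that solving unitriangular rational recurrences never requires new functions.

**Theorem 3.** *Let $M_1,\dots,M_r$ be upper unitriangular matrices over $\mathbb C(x)$ with*

$$
M_j(x+e_i)M_i(x)=M_i(x+e_j)M_j(x).
$$

*For every order, the system $Y(x+e_i)=M_i(x)Y(x)$ has a unitriangular solution whose entries are $\mathbb C(x)$-linear combinations of germs of nested sums.*

For $2\times2$ matrices, this follows from the additive Ore-Sato theorem of Chen, Koutschan and Wang [18]. Theorems 1–3 and Corollary 1 are proved in Section 3.

### 2.2 Independent anomalies and cancellation criterion

Put $u_i=x_i+\dots+x_r$ and $u_{r+1}=0$. Call (2) a *difference sum* if it has no exponentials or congruences, its inequalities have the form $y-y'\ge c$, and its denominators have the form $y-y'+c$. Here $c\in\mathbb Z$, and $y,y'$ are indices or points $u_i$.

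The *weight* of a difference sum is the largest degree of the denominator of a term. The letters $(u_i-u_j)^{-s}$, $j>i$, are called *difference letters* and have weight $s$.

**Proposition 1.** *The normal form of a difference sum of weight at most $\nu$ involves only difference letters, in monomials of total weight at most $\nu$. It is valid whenever all $x_i$ are large. The number of Lyndon words in difference letters that have weight $\nu$ and are not closed forms is*

$$
A_r(\nu)=\frac1\nu\sum_{e\mid\nu}\mu(\nu/e)\sum_{p=1}^r\big((p+1)^e-1\big)-\frac{r(r+1)}2, \tag{5}
$$

*where $\mu$ is the Möbius function.*

**Table 1.** Numbers $A_r(\nu)$ of independent anomalies.

| $\nu$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $r=1$ | 0 | 0 | 1 | 2 | 5 | 8 |
| $r=2$ | 0 | 1 | 7 | 18 | 51 | 122 |
| $r=3$ | 0 | 4 | 24 | 75 | 252 | 789 |

Now take $(x_1,x_2)=(m,b)$ and $a=m+b$. With offsets in $\{0,b\}$, each of the eighteen anomalies of [1] involves only $k$, $m+1-k$, and at most one of $k+b$ and $a+1-k$. Taking $k+b$ or $a+1-k$ as the index turns it into a combination of difference sums of weight at most three. In the notation of [1],

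$$
\Omega_4^{(b,c)}=\sum_{k=1}^m\frac{\psi_0^2(k+b)}{k+c},\qquad
\Omega_5^{(b,c)}=\sum_{k=1}^m\frac{\psi_1(k+b)}{k+c},\qquad
\Omega_6^{(b,c)}=\sum_{k=1}^m\frac{\psi_0(k+b)}{k+c}.
$$

**Proposition 2.** *As germs in the integer parameters $(m,b)$, the eight sums*

$$
\Omega_6^{(b,0)},\quad \sum_{k=1}^b\frac{\psi_1(k)}k,\quad
\Omega_5^{(0,0)},\quad\Omega_5^{(b,b)},\quad\Omega_5^{(b,0)},\quad\Omega_5^{(0,b)},\quad
\Omega_4^{(b,0)},\quad\Omega_4^{(0,b)} \tag{6}
$$

*are algebraically independent over $\mathcal C$. Every combination of difference sums of weight at most three equals a closed form plus a unique $\mathcal C$-linear combination of (6). It has a closed form exactly when these eight coefficients vanish.*

The calculation in [1] keeps a fourth basic type, $\Omega_{10}^{(a)}=\sum_{k=1}^m\psi_0^2(a+1-k)/k$. It is redundant, because

$$
\begin{aligned}
&\sum_{k=1}^m\frac{\big(\psi_0(b+1+k)-\psi_0(b+1)\big)^2-\big(\psi_0(a+1)-\psi_0(a+1-k)\big)^2}{k}\\
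&\qquad=\frac{\big(\psi_0(a+1)-\psi_0(b+1)\big)^3}{3}-\frac{\psi_2(a+1)-\psi_2(b+1)}6 .
\end{aligned}\tag{7}
$$

Half-integer offsets and offsets such as $2\alpha+m$ also occur in [1]. They are covered by Theorems 1 and 2, as are the cumulants themselves.

**Proposition 3.** *For integers $p,q\ge0$, let $T_{p,q}=\sum_i\tau_i^p\ln^q\tau_i$. On $1\le m\le n$, every joint cumulant of these statistics over the ensemble (1) is a finite sum of nested sums in $(m,n)$.*

In particular, each cumulant of $T=T_{1,1}$ has a normal form for every order with $n\succ m\succ0$. Its anomalies cancel precisely when only one-letter words remain, and any such cancellation can be derived from (R1)–(R3).

Propositions 1 and 2 are proved in Appendix A, identity (7) in Appendix B, and Proposition 3 in Appendix C.

## 3 Derivation of Main Results

We first reach the normal form using only the three rules. We then show that distinct normal forms define distinct germs. A compactness argument passes from germs to all of $\mathbb Z^r$.

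### 3.1 Formal operations and sectors

Each of the following operations sends an instance of (R1)–(R3) to another instance, and so is well defined on the groups $\mathcal P_r$.

* *Multiplication.* Take the product of two ranges over $x$ and multiply the summands. This makes $\mathcal P_r$ a commutative ring. For a cell $X\subset\mathbb Z^r$, write $1_X=[X,1]$.
* *Substitution.* Replace $x$ by a rational affine function of new parameters, on the cell where that function is integral. Exponentials remain elementary because $G$ is closed under taking roots. Symbols with empty range are dropped.
* *Summation.* Restrict a parameter to lie between two affine limits, and regard it as an index.

Let $\mathcal F_r$ be the quotient of $\mathcal P_r$ by the elements $f$ such that $1_Uf=0$ for some sector $U$. By (R2), it is an algebra over $\mathcal O=\mathcal O_r$. Let $\mathcal F_r^d$ be spanned by the symbols with at most $d$ indices, and put $\mathcal F_r^{-1}=0$. Evaluation maps $\mathcal F_r^d$ onto $\mathcal N_r^d$. We omit the subscript $r$ when it is clear. For $r=0$, splitting a finite range into points gives $\mathcal F_0=\mathcal P_0=\mathbb C$.

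We use two facts repeatedly.

**(H)** *If $P\subset\mathbb Z^{d+r}$ lies in a rational hyperplane, then $[P,R]\in\mathcal F^{d-1}$.*

If the equation of the hyperplane involves an index, eliminate that index by (R3). Otherwise the range is empty over some sector.

**(T)** *Let $v\in\mathbb Z^{d+r}$ be divisible by all moduli defining $P$, and let the denominators of $R$ be nonzero on $P\cup(P+v)$. Then $[P+v,R]-[P,R]\in\mathcal F^{d-1}$.*

A point of $P\setminus(P+v)$ satisfies $c\le A<c+A(v)$ for some defining inequality $A\ge c$ of $P$. Split according to the first such inequality and the value of $A$, and apply (H). The set $(P+v)\setminus P$ is treated in the same way.

From now on let $r\ge1$ and $x=(t,y)$. Let $\sigma$ be the shift $t\mapsto t+1$, and put $\Delta=\sigma-1$. The order restricts to forms in $y$.

For each sector $U$, there is a function $s(y)=\lceil\lambda(y)\rceil+M$, with $\lambda$ rational linear and $M\in\mathbb Z$, that has the following properties.

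**(S1)** For all $(t,y)$ in some smaller sector, $s(y)\le t$, and $(j,y)\in U$ whenever $s(y)\le j\le t$.

**(S2)** For each $J$, there is a sector of $\mathbb Z^{r-1}$ on which $(s(y)+j,y)\in U$ for $0\le j\le J$.

To see this, add $t\ge1$ to the inequalities of $U$. Write those involving $t$ as $t\ge\lambda_i(y)+N_i$ and $t\le\mu_j(y)-N_j'$. Let $\lambda$ be the greatest $\lambda_i$ for $\succ$, and take $M\ge\max N_i$. Then

$$
\lambda-\lambda_i\succeq0,\qquad t-\lambda\succ0,\qquad \mu_j-\lambda=(\mu_j-t)+(t-\lambda)\succ0 .
$$

Both properties follow by requiring the nonzero forms in this list to be large, together with the inequalities of $U$ that involve only $y$.

### 3.2 Reduction by re-summation

**Lemma 1.** *$\mathcal F^d$ is spanned over $\mathcal O$ by elements $f\in\mathcal F^d$ with $\Delta f\in\mathcal F^{d-1}$.*

*Proof.* Factors depending only on $x$ can be moved into the coefficient. We may therefore take

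$$
R=\frac{z^kp(k,x)}{L_1^{s_1}\cdots L_e^{s_e}},
$$

where every $L_i$ involves $k$.

Suppose the $k$-parts of the forms present are linearly dependent. Then, for some $j$,

$$
L_j=\sum_{i>j}c_iL_i+\lambda(x),
$$

where the $c_i$ are rational and only forms that are present occur. Multiply $R$ by

$$
1=\frac{L_j-\sum_{i>j}c_iL_i}{\lambda}\quad\text{if }\lambda\ne0,
\qquad\qquad
1=\frac{\sum_{i>j}c_iL_i}{L_j}\quad\text{if }\lambda=0 .
$$

Every resulting term has a smaller value of $\sum_i is_i$, and no new denominator involving $k$ appears. By repeating this step, we may assume that the $k$-parts are independent.

*Case A: fewer than $d$ forms are present.* Choose a nonzero $v\in\mathbb Z^d$, divisible by the moduli of $P$, that leaves all of them invariant. There is a polynomial $\tilde p$ with

$$
z^v\tilde p(k+v,x)-\tilde p(k,x)=p(k,x).
$$

Indeed, for $z^v\ne1$ the operator on the left is invertible on polynomials of bounded degree, and for $z^v=1$ this is ordinary polynomial summation. Let $\tilde R$ be $R$ with $\tilde p$ in place of $p$. By (T),

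$$
[P,R]=[P+(v,0),\tilde R]-[P,\tilde R]\in\mathcal F^{d-1}.
$$

Elements of $\mathcal F^{d-1}$ have the required property.

*Case B: exactly $d$ forms are present.* Write $p$ as a polynomial in these forms and $x$. Apart from terms covered by Case A, it remains to treat

$$
f=[P,R],\qquad R=z^k\prod_{i=1}^dL_i^{-s_i}.
$$

Since the $k$-parts form a basis, there is an integer vector $v=(\delta,qe_1)$ with $q\ge1$ that leaves every $L_i$ invariant. We may take it divisible by the moduli. Then $\sigma^qf=z^\delta[P-v,R]$, so (T) gives $\sigma^qf-z^\delta f\in\mathcal F^{d-1}$.

For each of the $q$ roots $\eta$ of $\eta^q=z^\delta$, put

$$
f_\eta=\frac1q\sum_{j=0}^{q-1}\eta^{-t-j}\sigma^jf .
$$

Then $f=\sum_\eta\eta^tf_\eta$ and $\Delta f_\eta=q^{-1}\eta^{-t}(z^{-\delta}\sigma^qf-f)\in\mathcal F^{d-1}$. ∎

**Lemma 2.** *If $h\in\mathcal F_r^d$ and $\Delta h=0$, then $h$ lies in the image of $\mathcal F_{r-1}^d$.*

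*Proof.* Represent $h$ in $\mathcal P_r$ with at most $d$ indices, and choose a sector $U$ with $1_U\Delta h=0$. Take $s(y)$ and a smaller sector $U_1$ as in (S1).

The function $s$ is affine on each class of $y$ modulo a suitable integer. On each class, sum the relation $\Delta h(j,y)=0$ over $s(y)\le j<t$. The shift $j\mapsto j+1$, followed by (R1) and (R3), gives

$$
1_{U_1}\big(h(t,y)-h(s(y),y)\big)=0\quad\text{in }\mathcal P_r .
$$

The second term has at most $d$ indices and has only $y$ as its parameters. ∎

Distinct affine forms in $y$ differ by a unit of $\mathcal O_{r-1}$. Partial fractions in $t$ therefore show that $\mathcal O_r$ is spanned over $\mathcal O_{r-1}$ by

$$
z^tt^j\quad(j\ge0),\qquad\qquad \frac{z^t}{(t+\lambda(y))^s}\quad(s\ge1), \tag{8}
$$

with $z\in G$ and $\lambda$ any affine form. A function of the first kind is a difference. A function of the second kind equals $z^{-j}\sigma^j\omega$ for a unique letter $\omega$ of level one and a unique integer $j$. Hence every $g\in\mathcal O_r$ can be written as

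$$
g=\Delta\tilde g+\sum_\omega c_\omega\,\omega,\qquad \tilde g\in\mathcal O_r,\quad c_\omega\in\mathcal O_{r-1}. \tag{9}
$$

Let $\mathcal B^d\subset\mathcal F^d$ be the $\mathcal O$-span of the products in part 1 of Theorem 2, and put $\mathcal B^{-1}=0$.

**Lemma 3.** *We have $\mathcal B^{d-1}\subset\Delta\mathcal B^d$ and $\mathcal F^d=\mathcal B^d$.*

*Proof.* Splitting off the terms with $k_1=t$ gives $\Delta Z_{\omega w}=\omega Z_w$ in $\mathcal F$ for words of level one. By (9),

$$
gZ_w=\Delta\Big(\tilde gZ_w+\sum_\omega c_\omega Z_{\omega w}\Big)-(\sigma\tilde g)\,\Delta Z_w .
$$

The last term vanishes if $w$ is empty, and otherwise involves a shorter word. Sums of higher level are fixed by $\sigma$. Induction on the length of $w$ proves the first assertion.

For the second, use induction on $r$, and for fixed $r$ induction on $d$. By Lemma 1, it suffices to treat $f\in\mathcal F^d$ with $\Delta f\in\mathcal F^{d-1}=\mathcal B^{d-1}$. Choose $g\in\mathcal B^d$ with $\Delta g=\Delta f$. By Lemma 2, $f-g$ comes from $\mathcal F_{r-1}^d=\mathcal B_{r-1}^d$. Thus $f\in\mathcal B^d$. ∎

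### 3.3 Uniqueness of the normal form

Let $\mathcal G_r$ be the ring of germs of all complex functions on $\mathbb Z^r$. By (S2), $\mathcal G_{r-1}$ embeds in $\mathcal G_r$. Let $\mathcal K\subset\mathcal G_r$ be the ring generated by $\mathcal G_{r-1}$ and $\mathcal O_r$.

The functions (8) form a basis of $\mathcal K$ over $\mathcal G_{r-1}$. They clearly span it. Suppose a finite combination of them vanishes on a sector, and restrict $y$ so that the distinct forms $\lambda$ involved take distinct values. For fixed $y$, clearing denominators gives an exponential polynomial in $t$. It satisfies a constant-coefficient recurrence whose order $J$ is independent of $y$. By (S2), for $y$ in a sector it has $J$ consecutive zeros, and so vanishes identically. All coefficients of the combination therefore vanish at these $y$.

For a letter $\omega=z^t(t+\lambda)^{-s}$, define a $\mathcal G_{r-1}$-linear functional on $\mathcal K$ by

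$$
\operatorname{res}_\omega\frac{z^t}{(t+\lambda+j)^s}=z^{-j}\qquad(j\in\mathbb Z),
$$

with value zero on the other functions (8). Then

$$
\operatorname{res}_\omega\circ\,\Delta=0,\qquad \operatorname{res}_\omega\omega'=\delta_{\omega\omega'}. \tag{10}
$$

Let $\mathcal M$ be the free $\mathcal K$-module on symbols $\mathsf Z_w$, one for each word of level one. Let $\sigma$ act semilinearly, with $\sigma\mathsf Z_\emptyset=\mathsf Z_\emptyset$ and $\sigma\mathsf Z_{\omega w}=\mathsf Z_{\omega w}+\omega\mathsf Z_w$.

**Lemma 4.** *Every nonzero $\sigma$-stable $\mathcal O$-submodule $I\subset\mathcal M$ contains a nonzero element of $\mathcal G_{r-1}\mathsf Z_\emptyset$.*

*Proof.* Choose a nonzero $f=\sum f_w\mathsf Z_w\in I$ whose maximal word length $e$ is least. On the vector $(f_w)_{|w|=e}$, the operator $\sigma$ acts coordinatewise.

After multiplication by a common denominator, this vector has the form $\sum_zz^tp_z(t)$, where the $p_z$ are vector polynomials over $\mathcal G_{r-1}$. Choose $z_0$ with $p_{z_0}\ne0$ and apply

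$$
z_0^{-t}\,(\sigma-z_0)^{\deg p_{z_0}}\prod_{z\ne z_0,\ p_z\neq0}(\sigma-z)^{1+\deg p_z}.
$$

The vector becomes a nonzero complex multiple of the leading coefficient of $p_{z_0}$. We may thus assume that $f_w\in\mathcal G_{r-1}$ for $|w|=e$, and that these coefficients are not all zero.

Now $\Delta f\in I$ has no word of length $e$, so $\Delta f=0$. If $e\ge1$, the coefficient of each word $w$ of length $e-1$ gives

$$
\Delta f_w+\sum_\omega f_{\omega w}\,\omega=0 .
$$

By (10), every $f_{\omega w}$ vanishes, which is a contradiction. Hence $e=0$. ∎

**Proof of Theorem 2.** Apply Lemma 4 to the kernel of the evaluation map $\mathcal M\to\mathcal G_r$. This kernel meets $\mathcal G_{r-1}\mathsf Z_\emptyset$ only in zero, so it is zero. The products of a function (8) and a level-one sum $Z_w$ are therefore independent over $\mathcal G_{r-1}$.

Given an $\mathcal O$-linear relation among the products $Z_{w_1}\cdots Z_{w_r}$, expand its coefficients in the functions (8). The relation splits into $\mathcal O_{r-1}$-linear relations among the products $Z_{w_2}\cdots Z_{w_r}$. These are trivial by induction on $r$. Together with Lemma 3, this proves part 1. It also proves that

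$$
\text{the evaluation map }\ \mathcal F_r\to\mathcal N_r\ \text{ is an isomorphism.} \tag{11}
$$

Let $w,w'$ be words of the same level, and split $Z_wZ_{w'}$ according to the relative order of the indices. The ranges without ties give the sum over all shuffles of $w$ and $w'$. By (H), the others have fewer indices. Thus $\bigoplus_d\mathcal N^d/\mathcal N^{d-1}$ is the tensor product of $\mathcal O$ with the shuffle algebras of the $r$ alphabets.

Radford's theorem [20] states that a shuffle algebra over $\mathbb Q$ is the polynomial algebra on the Lyndon words. Monomials in Lyndon sums therefore form a basis of this graded ring, and hence of $\mathcal N$. This proves part 2. Part 3 follows from part 2 and the case $d=1$ of part 1. ∎

**Proof of Corollary 1.** We first show that a nonzero $\mathcal O$-submodule $I\subset\mathcal N_r$ stable under all shifts contains $1$. Since $\mathcal N_r$ embeds in $\mathcal M$, Lemma 4 gives a nonzero $h\in I$ with $\Delta h=0$. By (11) and Lemma 2, $h\in\mathcal N_{r-1}$. Induction on $r$, applied to $I\cap\mathcal N_{r-1}$, proves the claim.

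Every sector contains all sufficiently large lattice points of some open cone around $\xi$. Rapid decay in such a cone is therefore a property of germs. It is preserved by shifts. It is also preserved by multiplication by $\mathcal O$, whose elements grow at most polynomially near the direction $\xi$. The rapidly decaying germs do not include $1$, so they form the zero module. ∎

### 3.4 Completeness of the rules

**Proof of Theorem 1.** We use induction on $r$, the case $r=0$ being clear. Let $f\in\mathcal P_r$ evaluate to zero. By (11), every order has a sector $U$ with $1_Uf=0$. Orders in which some $x_i\prec0$ are included by changing signs.

Record an order by the signs it gives to the nonzero rational linear forms. The orders form a closed subset of a product of two-point spaces, and hence a compact space, as in [21]. The orders that make all the defining forms of a given $U$ positive form an open set. Finitely many of these open sets cover the space. Let $U_1,\dots,U_e$ be the corresponding sectors, let $\Lambda$ be the finite set of their defining forms, and let $N\ge1$ exceed all their thresholds.

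Suppose $|\ell(x)|\ge N$ for every $\ell\in\Lambda$. Order the linear forms by their values at $x$, breaking ties lexicographically. This order belongs to one of the chosen open sets, and so $x$ belongs to the corresponding $U_i$. All remaining points lie on finitely many rational hyperplanes $\ell(x)=c$.

Let $H$ be the set of lattice points of one of these hyperplanes. If $H$ is nonempty, it is affinely isomorphic to $\mathbb Z^{r-1}$. Substituting this parametrization into $f$ gives zero in $\mathcal P_{r-1}$, by induction. Substituting its inverse and restricting to $H$ gives $1_Hf=0$.

Thus finitely many cells $X$ with $1_Xf=0$ cover $\mathbb Z^r$. Refine them to a partition into cells and apply (R1). This gives $f=0$. ∎

### 3.5 Solution of triangular recurrences

Let $\mathcal R$ be the ring obtained from $\mathbb C[x]$ by inverting all nonzero affine forms. It is a unique factorization domain.

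A sector contains arbitrarily large boxes, so an exponential polynomial that vanishes on a sector is zero. Hence $\mathcal O=\bigoplus_zz^x\mathcal R$. By Theorem 2, $\mathcal N$ is a free $\mathcal R$-module. Put $\widetilde{\mathcal N}=\mathbb C(x)\otimes_{\mathcal R}\mathcal N$. Write $\sigma^v$ for the shift by $v\in\mathbb Z^r$, and $\Delta_i=\sigma^{e_i}-1$.

The removal of nonlinear poles in the next proof is in the spirit of Sabbah's theorem on poles of difference systems [19].

**Lemma 5.** *If $f_1,\dots,f_r\in\widetilde{\mathcal N}$ satisfy $\Delta_if_j=\Delta_jf_i$, then there is $g\in\widetilde{\mathcal N}$ with $f_i=\Delta_ig$ for all $i$.*

*Proof.* Suppose first that all $f_i\in\mathcal N$. By Lemma 3, we may subtract the differences of an element of $\mathcal N$ and assume $f_1=0$. Then $\Delta_1f_j=0$, so $f_j\in\mathcal N_{r-1}$ by (11) and Lemma 2. Induction on $r$ finishes this case.

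In general, let $p$ run over the primes of $\mathcal R$. Let

$$
\pi:\widetilde{\mathcal N}\to\bigoplus_pQ_p,\qquad Q_p=\widetilde{\mathcal N}/\mathcal N_{(p)},
$$

be the map taking polar parts, where $\mathcal N_{(p)}$ is the localization at $p$. Since $\mathcal N$ is free, $\ker\pi=\mathcal N$.

Shifts permute the primes. If $p(x+v)$ is proportional to $p(x)$, comparison of leading forms shows that they are equal, and then $p$ is invariant along the whole line $\mathbb Cv$. The orbit of $p$ is therefore a torsion-free quotient $\mathbb Z^e$ of $\mathbb Z^r$. If $e\le1$, then $p$ is an irreducible polynomial in one rational linear form. It is then an affine form, and so a unit. Hence $e\ge2$.

Extend the $f_i$ to elements $f_v$, $v\in\mathbb Z^r$, by $f_{e_i}=f_i$ and $f_{v+v'}=f_v+\sigma^vf_{v'}$. The poles of all $f_v$ lie in finitely many orbits. Choose $\delta\in\mathbb Z^r$ acting nontrivially on each of them, and put

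$$
u=-\sum_{j\ge0}\sigma^{j\delta}\pi f_\delta\ \in\ \prod_pQ_p .
$$

Each component is a finite sum. Since $(\sigma^v-1)f_\delta=(\sigma^\delta-1)f_v$, telescoping gives

$$
(\sigma^v-1)u=\pi f_v. \tag{12}
$$

View each orbit as a graph whose edges are the shifts by $e_1,\dots,e_r$. By (12), only finitely many edges join the support of $u$ to its complement. A Cayley graph of $\mathbb Z^e$ with $e\ge2$ has one end, so the support is finite or cofinite in each orbit. By construction it lies in finitely many rays, so it is finite.

It follows that the ideal $J=\{c\in\mathcal R:cu\in\pi\widetilde{\mathcal N}\}$ is nonzero, because a product of primes annihilates $u$. By (12), $J$ is stable under shifts. Taking repeated differences of a nonzero polynomial in $J$ shows that $1\in J$. Thus $u=\pi g$ for some $g$. Now $f_i-\Delta_ig\in\ker\pi=\mathcal N$, and the first case applies. ∎

**Proof of Theorem 3.** We use induction on the size of the matrices. Write

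$$
M_i=\begin{pmatrix}M_i'&v_i\\0&1\end{pmatrix},
$$

and let $Y'$ be a unitriangular solution for the $M_i'$. The substitution $Y=\operatorname{diag}(Y',1)X$ gives a compatible system for $X$ with matrices

$$
\begin{pmatrix}I&f_i\\0&1\end{pmatrix},\qquad f_i=(\sigma^{e_i}Y')^{-1}v_i .
$$

Compatibility now reads $\Delta_if_j=\Delta_jf_i$. Lemma 5 gives a vector $g$ with $\Delta_ig=f_i$. Then $Y=\begin{pmatrix}Y'&Y'g\\0&1\end{pmatrix}$ is the required solution. ∎

## Appendix A. Difference Sums

**Proof of Proposition 1.** We check that the reduction in Section 3.2 stays within difference sums and never increases the weight. Denominators of coefficients are counted in the weight throughout.

View the denominators as edges of a graph on the indices and the points $u_i$. A minimal dependence among their $k$-parts is either a cycle or a path between two points $u_i,u_j$. In Lemma 1, $\lambda$ is therefore an integer or a form $\pm(u_i-u_j)+c$. Each partial fraction step replaces one denominator by another of the allowed kind, or by a constant.

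The slices in (T) have equations $y-y'=c$, and eliminating an index by such an equation preserves the class. Case A changes no denominator. In Case B, the graph is a forest in which each index is joined to exactly one point. We may take $q=1$, with $\delta$ the indicator of the indices joined to $u_1$, so no exponentials arise.

All these equalities hold on a sector of the form $\{x_i\ge N\text{ for all }i\}$. In Lemma 2 we may therefore take $s(y)=N$, which is the substitution $u_1=u_2+N$.

In (9), partial fractions produce only difference letters and do not increase the weight. The sums $Z_w$ of level $i$ in these letters become difference sums after their indices are translated by $u_{i+1}$.

Finally, the expression of a word through shuffles of Lyndon words preserves its multiset of letters. The terms with ties are difference sums with fewer indices and no greater weight. Induction proves the first two assertions.

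At level $i$ there are $p=r+1-i$ difference letters of each weight. Let $n_\nu$ count the Lyndon words of weight $\nu$ at this level. Unique factorization of words into nonincreasing Lyndon words gives

$$
\prod_{\nu\ge1}(1-q^\nu)^{-n_\nu}=\Big(1-\frac{pq}{1-q}\Big)^{-1}=\frac{1-q}{1-(p+1)q}.
$$

Take logarithms, apply Möbius inversion, and sum over $p$. Subtracting the $r(r+1)/2$ one-letter words of weight $\nu$ gives (5). ∎

**Proof of Proposition 2.** Write $A_s=m^{-s}$, $B_s=(m+b)^{-s}$ and $C_s=b^{-s}$, with $A_1<B_1<A_2<B_2$ and $C_1<C_2$. The Lyndon words of length at least two and weight at most three are

$$
A_1B_1,\quad C_1C_2,\quad A_1A_2,\quad B_1B_2,\quad A_1B_2,\quad B_1A_2,\quad A_1B_1B_1,\quad A_1A_1B_1. \tag{13}
$$

By (3), the first six sums in (6) equal $\pm Z_w$ for the corresponding words in (13), up to closed forms. The last two equal $2Z_{A_1B_1B_1}$ and $2Z_{B_1A_1A_1}$, up to closed forms and $\mathcal C$-multiples of the first six.

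With $*$ denoting the shuffle product,

$$
B_1A_1A_1=A_1A_1B_1+B_1*(A_1A_1)-A_1*(A_1B_1).
$$

So the passage from the sums of the words (13) to the sums (6) is an invertible triangular affine substitution over $\mathcal C$. Independence follows from Theorem 2. A monomial of weight at most three contains at most one word of (13), so the remaining assertions follow from Proposition 1. ∎

## Appendix B. Proof of the Summation Identity

Put $\beta_j=1/(b+j)$ and $h(i,j)=\beta_i+\dots+\beta_j$. For $e=1,2$, define

$$
D_e(m)=\sum_{k=1}^m\frac{h(1,k)^e-h(m+1-k,m)^e}{k}.
$$

Then

$$
D_e(m)-D_e(m-1)=\sum_{j=1}^{m-1}\frac{h(j,m-1)^e-h(j+1,m)^e}{m-j}.
$$

Moreover, $h(j,m-1)-h(j+1,m)=(m-j)\beta_j\beta_m$. Write $H=h(1,m-1)$. For $e=1$ the difference above is $\beta_mH$. For $e=2$ it is

$$
\beta_m\sum_{j=1}^{m-1}\beta_j\big(h(j,m-1)+h(j+1,m-1)+\beta_m\big)=\beta_mH(H+\beta_m).
$$

Since $D_e(0)=0$, summing over $m$ gives

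$$
D_e(m)=\frac1{e+1}\Big(h(1,m)^{e+1}-\sum_{j=1}^m\beta_j^{e+1}\Big),\qquad e=1,2 .
$$

By (3), the case $e=2$ is (7). The case $e=1$ is the known identity that eliminates $\sum_k\psi_0(a+1-k)/k$; see [1]. Together they express $\Omega_{10}^{(a)}$ through $\Omega_4^{(b+1,0)}$, $\Omega_6^{(b+1,0)}$ and closed forms.

## Appendix C. Bures-Hall Cumulants as Nested Sums

**Proof of Proposition 3.** Nested sums are closed under products, so it suffices to treat joint moments. For $c_j>0$, put

$$
\Phi(c)=\prod_{j=1}^m\Gamma(c_j)\prod_{i<j}\frac{c_j-c_i}{c_j+c_i}.
$$

We use the standard integral (cf. [22])

$$
\int_{(0,\infty)^m}\det\big[\tau_i^{c_j-1}\big]\prod_{i<j}\frac{\tau_j-\tau_i}{\tau_j+\tau_i}\,e^{-\sum\tau_i}\,d\tau=m!\,\Phi(c).
$$

To verify it, write the product as Schur's Pfaffian, bordered by ones when $m$ is odd. Integrate term by term, using $\mathbb E[(Y-X)/(Y+X)]=(c'-c)/(c'+c)$ for independent Gamma variables $X,Y$ of shapes $c,c'$.

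The density (1) corresponds to $c_j=\alpha+j$. Multiplying the determinant by $\sum_i\tau_i^s$ gives the sum of the determinants in which one exponent is raised by $s$. Hence

$$
\mathbb E\prod_{h=1}^l\sum_i\tau_i^{s_h}=\sum_{j_1,\dots,j_l=1}^m\frac{\Phi(c+\sum_hs_he_{j_h})}{\Phi(c)}. \tag{14}
$$

A joint moment is a partial derivative of (14) at a vector $s=p$ of nonnegative integers. By polarization, it is a linear combination of Taylor coefficients in $\varepsilon$ along lines $s=p+\varepsilon v$, where $v$ has positive entries. This combination does not depend on $m$ or $n$.

Split (14) according to which indices coincide. Each distinct index $j$ then carries a shift $\mu=p'+\varepsilon v'$, with $p'\in\mathbb Z_{\ge0}$ and $v'>0$. The summand is the product, over the distinct indices, of

$$
\frac{\Gamma(c_j+\mu)}{\Gamma(c_j)}\prod_{i\ne j}\frac{1+\mu/(j-i)}{1+\mu/(i+j+2\alpha)}, \tag{15}
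$$

times a correction for each pair of distinct indices. The corrections consist of a bounded number of factors $(L+\varepsilon\kappa)^{\pm1}$, where $L$ is an affine form in the indices, $m$ and $n$. In each reciprocal factor, either $\kappa\ne0$ or $L$ does not vanish on the range.

Replacing $\mu$ by $\varepsilon v'$ in (15) changes it by a bounded number of factors of the same kind. This follows from the recurrence of $\Gamma$ and from telescoping over the intervals $i<j$ and $i>j$. Also,

$$
\frac{\Gamma(c_j+\varepsilon v')}{\Gamma(c_j)}=\frac{\Gamma(\frac12+\varepsilon v')}{\Gamma(\frac12)}\prod_{i=1}^{j+n-m-1}\Big(1+\frac{\varepsilon v'}{i-\frac12}\Big).
$$

Apart from power series with constant coefficients, the summand is thus a bounded product of factors of two kinds.

* The first kind is $\prod_i(1+\varepsilon\kappa/L)^{\pm1}$, taken over an interval with affine endpoints on which $L\ne0$. Its coefficient of $\varepsilon^e$ is a nested sum with $e$ indices.
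* The second kind is $(L+\varepsilon\kappa)^{\pm1}$. It has at most a simple pole at $\varepsilon=0$, and its Laurent coefficients are elementary on each of the cells $L>0$, $L=0$ and $L<0$.

Each Laurent coefficient of the summand is therefore a finite sum of nested sums. The same holds after summing over $j_1,\dots,j_l$. ∎
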